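# THE SHARP VARIANCE CONSTANT IN TALAGRAND'S INEQUALITY FOR SUPREMA OF POLYNOMIALS WITH BOUNDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massart's form of Talagrand's inequality controls a supremum of sums of bounded independent variables by its mean and by the largest variance of the sums. We extend it to suprema of polynomials of any fixed degree $m$ in independent variables, assuming only bounded differences. For both tails, the mean enters with a factor $1\pm\varepsilon$ and the largest variance enters with the optimal constant $\kappa=1$, whether or not the polynomials are degenerate. One additional Gaussian term appears. It vanishes for $m=1$ and cannot be omitted for $m\ge2$. The constants in this term and in the linear term depend only on $m$ and are not made explicit.

*Key words and phrases.* Concentration inequalities, empirical processes, $U$-processes, chaos, entropy method.

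## 1. Introduction

The supremum of a Gaussian process satisfies the same deviation bound as the coordinate with the largest variance, whatever the number of coordinates. Talagrand [24] found a counterpart of this principle for sums of bounded independent variables, and Ledoux [13] showed how to approach it through entropy. We study what remains of it, including its leading constant, when sums are replaced by nonlinear statistics.

### 1.1. Suprema of sums

Our starting point is Theorem 4 of [15].

**Theorem 1** (Massart [15]). *Let $X_1,\dots,X_n$ be independent with values in $[-b,b]^N$, and put $F_t=\sum_iX_{i,t}$ and $\sigma^2=\max_t\operatorname{Var}F_t$. Let $Z$ be $\max_t|F_t|$ or $\max_t|F_t-\mathbb EF_t|$. For $\varepsilon,x>0$,*
$$\mathbb P\big[Z\ge(1+\varepsilon)\mathbb EZ+\sigma\sqrt{2\kappa x}+\kappa(\varepsilon)bx\big]\le e^{-x},$$
*with $\kappa=4$ and $\kappa(\varepsilon)=2.5+32/\varepsilon$. The corresponding bound for the left tail holds with $5.4$ and $2.5+43.2/\varepsilon$.*

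Massart singled out $\kappa$ as the constant that matters in statistics and conjectured the value $1$. Rio [21] and Bousquet [7] reached it for identically distributed summands. Klein and Rio [12] reached it for both tails and arbitrary independent centered summands, with the variance factor $\sigma^2+2b\,\mathbb EZ$. These proofs rely on the additive form of $F_t$, which leaves the following problem.

(P) Does Theorem 1 hold with $\kappa=1$, and with $\sigma^2$ still the largest variance, when the $F_t$ are $U$-statistics, chaoses or other polynomials?

### 1.2. Suprema of polynomials

The general results of Talagrand [24], Giné, Latała and Zinn [11], Boucheron, Bousquet, Lugosi and Massart [5], Adamczak [1], and Clémençon, Lugosi and Vayatis [8] do not have a sharp Gaussian term. For suprema, that term involves the expected supremum of a random variance. For sums, Massart removes this supremum by the contraction principle, an argument which does not carry over to higher degree.

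For nondegenerate $U$-processes, bounds involving the variance of the Hájek projection go back to Arcones [3]; see Minsker and Yao [19] for growing order. For a single function, Maurer [18] proved a Bernstein inequality with the Efron–Stein variance, which in degree $m$ may be $m$ times the true one.

For Gaussian chaoses, Adamczak, Latała and Meller [2] conjectured moment bounds in which the supremum over test vectors stays outside the expectation. These bounds were recently proved by Bednorz, Martynek and Meller [4] in degree two and by Zhao [25] in every degree. They hold up to multiplicative constants, on the mean as well as on the variance. Our parameter $\tau$ below is modeled on their mixed terms. We know of no earlier answer to (P).

### 1.3. The new results

Let $\xi_1,\dots,\xi_n$ be independent, $\xi_i$ having law $P_i$ on $\Omega_i$, and let $\Omega=\prod_i\Omega_i$. A function on $\Omega$ has *degree at most $m$* if it is a sum of bounded measurable functions, each depending on at most $m$ coordinates. It has *differences bounded by $b$* if changing one coordinate changes its value by at most $b$.

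For $B\subset[n]=\{1,\dots,n\}$, let $\mathbb E_B$ denote integration over $\xi_B=(\xi_i)_{i\in B}$. Given functions $F_1,\dots,F_N$ of $\xi$, set
$$\sigma^2=\max_t\operatorname{Var}F_t,\qquad R=\mathbb E\max_t|F_t-\mathbb EF_t|,$$
$$\tau=\sup_{B,\varphi}\ \mathbb E\max_t\big|\mathbb E_B[\varphi F_t]-\mathbb E[\varphi F_t]\big|. \tag{1}$$
The supremum runs over $B\subset[n]$ and over functions $\varphi$ of $\xi_B$ with $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\le1$. Thus $\tau$ measures how the covariance with one part of the sample depends on the other part. It is zero for sums.

**Theorem 2.** *For each $m\ge1$ there is a constant $K_m$ with the following property. Let $F_1,\dots,F_N$ have degree at most $m$ and differences bounded by $b>0$. Let $Z$ be $\max_t|F_t|$ or $\max_t|F_t-\mathbb EF_t|$. Then, for $0<\varepsilon\le1$ and $x>0$,*
$$\mathbb P\Big[Z\ge(1+\varepsilon)\mathbb EZ+\sigma\sqrt{2x}+K_m\big(\tau\sqrt x+\varepsilon^{-1}bx\big)\Big]\le e^{-x},$$
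$$\mathbb P\Big[Z\le(1-\varepsilon)\mathbb EZ-\sigma\sqrt{2x}-K_m\big(\tau\sqrt x+\varepsilon^{-1}bx\big)\Big]\le e^{-x}.$$

We deduce this from an inequality centered exactly at the mean.

**Theorem 3.** *For each $m\ge1$ there is a constant $C_m$ with the following property. Let $F_1,\dots,F_N$ be as in Theorem 2, let $Z$ be $\max_tF_t$ or $\max_t|F_t|$, and put*
$$s=\sigma+C_m\big(\tau+\sqrt{bR}\big).$$
*Then, for $|\lambda|<1/(C_mb)$,*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2s^2}{2(1-C_mb|\lambda|)}. \tag{2}$$
*Consequently, for either sign and every $x>0$,*
$$\mathbb P\big[\pm(Z-\mathbb EZ)\ge s\sqrt{2x}+C_mbx\big]\le e^{-x}. \tag{3}$$
*The same statements hold with $b\sqrt{\log(2N)}$ in place of $\tau$.*

The parameter $\tau$ is justified family by family, not only in the worst case.

**Theorem 4.** *Let $F_1,\dots,F_N$ be as in Theorem 2 and let $Z_0=\max_t|F_t-\mathbb EF_t|$. For every integer $q\ge1$,*
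$$(\sigma+\tau)\sqrt q\le24m^2\|Z_0\|_{2q}+3bq. \tag{4}$$
*Hence $\|Z_0\|_{2q}+bq$ and $R+(\sigma+\tau)\sqrt q+bq$ agree up to factors depending only on $m$.*

**Remark 1.** Below, the $\epsilon$'s are independent random signs.

(i) *The coefficient of $\sigma\sqrt{2x}$ is optimal, even for homogeneous polynomials.* Take $N=1$ and $F=\sum_{k\le M}\epsilon_{k,1}\cdots\epsilon_{k,m}$. Then $\sigma^2=M$ and $b=2$, and $\tau\le1$ by Bessel's inequality. Letting $M\to\infty$ and then $x\to\infty$ rules out any smaller coefficient. For $m\ge2$ the Hájek projection of $F$ vanishes, and its Efron–Stein variance is $mM$.

(ii) *The term in $\tau$ cannot be dropped.* For $t\in\{-1,1\}^M$, let
$$F_t=\frac1M\Big(\sum_{i\le M}\epsilon_i\Big)\Big(\sum_{j\le M}t_j\epsilon_j'\Big).$$
Then $m=2$, $b=2$, $\sigma=1$ and $Z=|\sum_i\epsilon_i|$. A bound $\mathbb P[Z\ge K(\mathbb EZ+\sigma\sqrt x+bx)]\le e^{-x}$, used at $x=\sqrt M$, would contradict the central limit theorem. So (P) has a negative answer as it stands, and Theorem 2 supplies the missing term.

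(iii) *$U$-processes.* Let the $\xi_i$ have a common law $P_1$, and let $F_f=(n-1)^{-1}\sum_{i<j}f(\xi_i,\xi_j)$ for symmetric kernels with $|f|\le1$. Then $b=2$. Write $f_2$ for the completely degenerate part of $f$. Only pairs with one index in $B$ contribute to (1), and $y\mapsto\sum_{i\in B}\mathbb E[\varphi\mid\xi_i=y]$ has $L^2$ norm at most $\sqrt n$. Therefore
$$\tau\le\frac{\sqrt n}{n-1}\sup_{\|h\|_{L^2(P_1)}\le1}\mathbb E\sup_f\Big|\sum_{j=1}^n\int f_2(y,\xi_j)h(y)\,dP_1(y)\Big|,$$
which involves only ordinary empirical processes.

(iv) The constants do not depend on $N$, so the bounds involving $\tau$ pass to countable families with $\mathbb EZ<\infty$. For $m=1$ we claim nothing beyond [12], whose lower-order constants are explicit. For particular chaoses, $b$ may exceed the operator norms used in the results of Section 1.2, so our theorems do not contain those results.

Section 2 proves an entropy inequality in which coordinates are revealed in random order; this is what produces the true variance. Section 3 provides a substitute for the contraction principle. Section 4 contains the proofs of Theorems 2–4.

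## 2. Entropy and polynomials

Throughout, $C$ and $c$ denote positive constants which depend only on $m$ and may change from line to line.

We may assume that each $\Omega_i$ is finite and that all its points have positive mass. Indeed, condition $F=(F_t)$ on products of increasing finite $\sigma$-fields whose limit makes $F$ measurable. This preserves the bounds on the degree and on the differences. The resulting functions converge to $F$ boundedly and almost surely, and all the quantities in (2) and (4) converge.

We write $P=\bigotimes_iP_i$ and $\mathbb E^Q$ for expectation under a probability $Q$ on $\Omega$. If $H$ is the relative entropy of $Q$ with respect to $P$, then
$$\mathbb E^QV\le\theta^{-1}\big(H+\log\mathbb Ee^{\theta V}\big),\qquad\theta>0. \tag{5}$$

### 2.1. Two preliminary lemmas

Let $G$ be a function on $\Omega$ with values in a finite-dimensional normed space. Let $\xi'$ be an independent copy of $\xi$, with expectation $\mathbb E'$, and let $x^{j\to y}$ be $x$ with its $j$th coordinate replaced by $y$. Define
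$$\Delta_jG=G(\xi^{j\to\xi_j'})-G(\xi),\qquad LG=\sum_j(G-\mathbb E_jG),$$
$$\dot G(\xi,\xi')=\sum_j(\Delta_jG-\mathbb E'\Delta_jG)=\sum_j\Delta_jG+LG.$$
Given $\xi$, the variable $\dot G$ is a sum of independent centered terms. Passing from $G$ to $\dot G$ lowers the degree in $\xi$ by at least one.

A *version* of $G$ is obtained by integrating out some coordinates and reading some others from an independent copy of $\xi$. Let $\mathcal V(G)$ be the absolutely convex hull of the versions. By Jensen's inequality, $\mathbb E\Phi(V)\le\mathbb E\Phi(G)$ for $V\in\mathcal V(G)$ and every even convex $\Phi$.

The use of Markov's inequality for polynomials in the next lemma follows Nisan and Szegedy [20]; see [10] for vector-valued functions. Part (iii) is a decoupling inequality of the classical kind [9].

**Lemma 5.** *Let $G$ have degree at most $m$.*

*(i) $LG\in2m^2\mathcal V(G)$. Both $\dot G$ and $\sum_j\pm\Delta_jG$, for any fixed signs, belong to $4m^2\mathcal V(G)$.*

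*(ii) If $G$ is real, then $\sum_j|\Delta_jG|\le4m^2\|G\|_\infty$ everywhere.*

*(iii) $\mathbb E\|G-\mathbb EG\|\le C\,\mathbb E\|\dot G\|$.*

*Proof.* Fix $A\subset[n]$. Independently for each $j\in A$, replace $\xi_j$ by $\xi_j'$ with probability $r$, and let $p(r)$ be the average of $G$ over these choices. Then $p$ is a polynomial of degree at most $m$, $p(r)\in\mathcal V(G)$ for $r\in[0,1]$, and $p'(0)=\sum_{j\in A}\Delta_jG$.

A real polynomial of degree at most $m$ satisfies $|p'(0)|\le2m^2\max_{[0,1]}|p|$. Applying this to linear functionals of $p$ gives $p'(0)\in2m^2\mathcal V(G)$. Integrating coordinates out instead of replacing them gives the assertion about $LG$. This proves (i), and (ii) follows by choosing the signs.

For (iii), let $G=\sum_IG_I$ be the Hoeffding decomposition and put $G^{(k)}=\sum_{|I|=k}G_I$. Integrating $\dot G$ over $\xi_A$ and $\xi'_{A^c}$ gives a variable distributed as $\sum_{|I\cap A|=1}G_I$. Averaging over all $A$ shows that
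$$\widetilde G=\sum_{k=1}^mk2^{-k}G^{(k)}\quad\text{satisfies}\quad\mathbb E\|\widetilde G\|\le\mathbb E\|\dot G\|.$$
For $r\in[0,1]$, the function $\sum_kr^kk2^{-k}G^{(k)}$ is an average of partial expectations of $\widetilde G$. The coefficients of a polynomial of degree $m$ are bounded by $C$ times its maximum on $[0,1]$. Hence $\mathbb E\|G^{(k)}\|\le C\,\mathbb E\|\dot G\|$ for $1\le k\le m$. □

For real $W$ on $\Omega$, set
$$[W]^2=\max_{x,y\in\Omega}\sum_j\big(W(x)-W(x^{j\to y_j})\big)_+^2 .$$
The functional $[\,\cdot\,]$ is subadditive and positively homogeneous. A bound on it is preserved by suprema and by freezing or integrating coordinates. The next lemma is known; see [16] and [6, Chapter 6].

**Lemma 6.** *Let $[W]\le a$, and let $Q$ have relative entropy $H$. Then $\log\mathbb Ee^{\theta(W-\mathbb EW)}\le a^2\theta^2/2$ for $\theta>0$, and*
$$\mathbb E^QW\le\mathbb EW+a\sqrt{2H}.$$
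*If $W\ge0$, then also $\|W\|_{L^2(Q)}\le\|W\|_{L^2(P)}+a\sqrt{2H}$.*

*Proof.* We use the modified logarithmic Sobolev inequality [6, Theorem 6.6]:
$$\operatorname{Ent}(e^{\theta V})\le\frac{\theta^2}2\,\mathbb E\Big[e^{\theta V}\sum_j\big(V-\min_{\xi_j}V\big)^2\Big],\qquad\theta>0.$$
The sum is at most $a^2$ for $V=W$, and at most $4a^2V$ for $V=W^2$ when $W\ge0$. Herbst's integration gives the first assertion and
$$\log\mathbb Ee^{\theta W^2}\le\frac{\theta\,\mathbb EW^2}{1-2a^2\theta},\qquad 0<\theta<\frac1{2a^2}.$$
Now optimize in (5). □

### 2.2. An entropy inequality in random order

Let $\zeta$ be another independent copy of $\xi$. Let $\mathcal H$ be the Euclidean space of functions $h(\zeta)=\sum_ih_i(\zeta_i)$ with centered components $h_i$, with norm given by $|h|_2^2=\sum_i\int h_i^2\,dP_i$.

Give $\mathbb R^N$ the maximum norm and let $T$ be its dual unit ball. The gradient of $\ell F$, for $\ell\in T$, is
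$$u_\ell(\xi)=\ell\dot F(\xi,\cdot)\in\mathcal H .$$

Choose $r$ uniformly in $[0,1]$, and then put each index in $J$ independently with probability $r$. Let $\nu$ be the law of $J$. For $g:\Omega\to\mathcal H$, define
$$\mathcal M_Q(g)^2=\int\mathbb E^Q\big|\mathbb E^Q[g\mid\xi_J]\big|_2^2\,d\nu(J),\qquad\mathcal D_Q(g)^2=\mathbb E^Q|g|_2^2 .$$
Clearly $\mathcal M_Q\le\mathcal D_Q$. Tensorization of entropy would lead to $\mathcal D_Q$. We retain the conditional expectation, as in Föllmer's representation of Gaussian entropy (see [14]). The comparison (8) below adapts the argument behind the variance factor of [7, 12].

**Lemma 7.** *Let $Z$ be as in Theorem 3. Write $Z=\hat\ell F$, where $\hat\ell=\hat\ell(\xi)$ is a maximizing coordinate functional, signed if $Z=\max_t|F_t|$, and put $\hat u=u_{\hat\ell(\xi)}(\xi)$. Suppose that $0<\delta=|\lambda|b\le1/8$. Let $Q$ have density proportional to $e^{\lambda Z}$ and relative entropy $H$, and put $\Lambda=2b\,\mathbb E^Q\|LF\|$. Then*
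$$\frac{2H}{\lambda^2}\le\mathcal M_Q(\hat u)^2+\Lambda+C\delta\big(\mathcal D_Q(\hat u)^2+\Lambda\big). \tag{6}$$

*Proof.* Under $Q$, the conditional density of $\xi_i$ given the other coordinates is
$$q_i(\xi,y)=\frac{e^{\lambda Z(\xi^{i\to y})}}{\mathbb E_ie^{\lambda Z}}\in[e^{-\delta},e^\delta].$$
Let $k(\xi)\in\mathcal H$ have components $q_i-1$, and let $g=\dot Z(\xi,\cdot)$.

In a uniformly random ordering of $[n]$, the set of predecessors of $i$ has the law of $J\setminus\{i\}$. The conditional density of $\xi_i$ given these coordinates is $\mathbb E^Q[q_i\mid\xi_{J\setminus\{i\}}]$. Moreover, $z\log z-z+1\le e^\delta(z-1)^2/2$ for $z\ge e^{-\delta}$. Apply the chain rule for relative entropy, and enlarge the conditioning from $J\setminus\{i\}$ to $J$ by Jensen's inequality. This gives
$$2H\le e^\delta\mathcal M_Q(k)^2 .$$

The centered function $k_i-\lambda g_i$ is a function of $Z(\xi^{i\to y})$ with Lipschitz constant at most $|\lambda|(e^\delta-1)$. Thus $|k-\lambda g|_2\le|\lambda|(e^\delta-1)|g|_2$, and
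$$\frac{2H}{\lambda^2}\le\mathcal M_Q(g)^2+C\delta\,\mathcal D_Q(g)^2. \tag{7}$$

To compare $g$ with $\hat u$, put
$$e_i(\xi,y)=Z(\xi^{i\to y})-\hat\ell(\xi)F(\xi^{i\to y})\ge0 .$$
Then $g_i-\hat u_i=e_i-\int e_i\,dP_i$ and $\sum_i\int e_i\,dP_i=\hat\ell LF-LZ$. Fix $J$, and let a bar denote $\mathbb E^Q[\,\cdot\mid\xi_J]$. Since $\bar g_i+\bar{\hat u}_i$ is centered and bounded by $2b$,
$$|\bar g|_2^2-|\bar{\hat u}|_2^2=\sum_i\int\bar e_i\,(\bar g_i+\bar{\hat u}_i)\,dP_i\le2b\sum_i\int\bar e_i\,dP_i .$$
Also $|\mathbb E^QLZ|=|\mathbb E^Q\langle k,g\rangle|\le|\lambda|e^\delta\mathcal D_Q(g)^2$. Therefore
$$\mathbb E^Q|\bar g|_2^2\le\mathbb E^Q|\bar{\hat u}|_2^2+\Lambda+2\delta e^\delta\mathcal D_Q(g)^2. \tag{8}$$
For $J=[n]$, this gives $\mathcal D_Q(g)^2\le2(\mathcal D_Q(\hat u)^2+\Lambda)$. Integrating (8) against $\nu$ and substituting in (7) proves (6). □

## 3. Uniform control of the gradients

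For sums, $u_\ell$ is deterministic and $|u_\ell|_2\le\sigma$. In higher degree we must show that the squared gradients stay close to their means, uniformly in $\ell$. We argue by induction, which requires values in an arbitrary finite-dimensional normed space $\mathcal X$. We keep the letter $T$ for its dual unit ball.

A *field* is an $\mathcal X$-valued function
$$G(\xi,\zeta)=\sum_iG_i(\xi,\zeta_i),$$
where each $G_i$ is centered in $\zeta_i$ and has degree at most $m$ in $\xi$. For a field, write $u_\ell(\xi)=\ell G(\xi,\cdot)\in\mathcal H$ and $\langle h,G\rangle=\mathbb E_\zeta[hG]\in\mathcal X$. Put
$$S(G)^2=\sup_{\ell\in T}\mathbb E|u_\ell|_2^2,\qquad U(G)^2=\mathbb E\sup_{\ell\in T}|u_\ell|_2^2=\mathbb E\sup_{|h|_2\le1}\|\langle h,G\rangle\|^2 .$$
The dot acts on the variable $\xi$. As in [1, 25], we absorb the new variable into the norm, regarding $\dot G$ as a field with values in $L^1(\xi';\mathcal X)$. Thus
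$$U(\dot G)^2=\mathbb E\,w(\xi)^2,\qquad w(\xi)=\sup_{|h|_2\le1}\mathbb E'\|\langle h,\dot G\rangle\|. \tag{9}$$

In Sections 3.1 and 3.2, $G$ is a field whose differences in each of its $2n$ variables are bounded in norm by $\beta>0$, and $a=4m^2\beta$.

### 3.1. Interactions and nets

**Lemma 8.** *Fix $x,y\in\Omega$ and $\ell\in T$, and let $Y_{j,\ell}=u_\ell(x^{j\to y_j})-u_\ell(x)$. The components of $u_\ell(x)$ and of $\sum_j\pm Y_{j,\ell}$ are bounded by $a$, and*
$$\sum_j\langle h,Y_{j,\ell}\rangle^2\le a^2|h|_2^2,\qquad h\in\mathcal H. \tag{10}$$
*In particular, $|Y_{j,\ell}|_2\le a$ and $[\langle h,u_\ell\rangle]\le a|h|_2$.*

*Proof.* Let $Y_{ij}$ be the $i$th component of $Y_{j,\ell}$. Centering gives $|\ell G_i|\le\beta$, so Lemma 5(ii) gives $\sum_j|Y_{ij}|\le a$ pointwise.

Next, $|\sum_iY_{ij}(z_i)|\le\beta$ for every $z\in\Omega$. Each $Y_{ij}$ is centered, so $\sum_i\|Y_{ij}\|_\infty\le2\beta\le a$. By the Cauchy–Schwarz inequality,
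$$\langle h,Y_{j,\ell}\rangle^2\le a\sum_i\int h_i^2\,|Y_{ij}|\,dP_i .$$
Summing over $j$ proves (10). □

We shall use Talagrand's Sudakov minoration for random signs [23]. There is a universal $K_0$ such that, if $v^1,\dots,v^M\in[-a,a]^n$ are at mutual Euclidean distances at least $\gamma$, then
$$\mathbb E\max_{k\le M}\sum_i\epsilon_iv^k_i\ge K_0^{-1}\min\big(\gamma\sqrt{\log M},\,\gamma^2/a\big). \tag{11}$$

**Lemma 9.** *In each of the following cases, $(T,d)$ has a net $\mathcal N\subset T$ of radius at most $C\sqrt{a\rho}$ with $\log|\mathcal N|\le C\rho/a$.*

*(i) $(v_\ell)_{\ell\in T}$ is a family in $\mathcal H$ with components bounded by $a$,*
$$d(\ell,\ell')=|v_\ell-v_{\ell'}|_2,\qquad\rho=\mathbb E_\zeta\sup_\ell|v_\ell(\zeta)|.$$

*(ii) The $Y_{j,\ell}$ are as in Lemma 8,*
$$d(\ell,\ell')^2=\sum_j|Y_{j,\ell}-Y_{j,\ell'}|_2^2,\qquad\rho=\mathbb E_{\epsilon,\zeta}\sup_\ell\Big|\sum_j\epsilon_jY_{j,\ell}(\zeta)\Big|.$$

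*Proof.* Call a pseudometric space $(\theta,r)$*-small* if every finitely supported probability $\pi$ on it satisfies
$$\iint e^{-\theta d^2}\,d\pi\,d\pi\ge e^{-r}.$$
This property persists when $\theta$ decreases.

Such a space has a net of radius $\sqrt{3r/\theta}$ and cardinality at most $e^{2r}$. This is clear for $r=0$. For $r>0$, let $\pi$ be uniform on $M$ points at mutual distances greater than $\sqrt{3r/\theta}$. Then
$$e^{-r}\le M^{-1}+(1-M^{-1})e^{-3r},$$
which gives $M\le e^r+(1+e^r)^{-1}\le e^r+1/2$. If $M\ge2$, it follows that $e^r\ge3/2$ and $M\le e^{2r}$. A maximal separated set is the required net.

Let $V\subset[-a,a]^n$ contain more than one point, and put $\rho_0=\mathbb E\sup_{v\in V}\sum_i\epsilon_iv_i$. By (11) with $\gamma^2=2K_0a\rho_0$, the set $V$ can be partitioned into at most $\exp(K_0\rho_0/(2a))$ cells of diameter at most $2\gamma$. Two independent points with law $\pi$ fall in the same cell with probability at least the reciprocal of the number of cells. Hence $V$ is $(a^{-2},9K_0\rho_0/a)$-small. This is also true of a single point.

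For (i), apply this to the vectors $(v_{\ell,i}(\zeta_i))_{i\le n}$ with $\theta=1/(4a^2)$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E_\zeta\exp\Big(-\theta\sum_i(v_{\ell,i}-v_{\ell',i})^2(\zeta_i)\Big)\le e^{-\theta d(\ell,\ell')^2/2}.$$
Symmetrization gives $\mathbb E_\zeta\rho_0\le2\rho$. By Jensen's inequality, $(T,d)$ is $(1/(8a^2),18K_0\rho/a)$-small.

For (ii), put $X_j=Y_{j,\ell}-Y_{j,\ell'}$ and $X_A=\sum_{j\in A}\epsilon_jX_j$, and let $\theta=1/(128a^2)$. We claim that
$$\mathbb E_\epsilon\exp\big(-\theta|X_{[n]}|_2^2\big)\le e^{-\theta d^2/2},\qquad d=d(\ell,\ell'). \tag{12}$$
This is the usual Hanson–Wright computation [22]. The difference $|X_{[n]}|_2^2-d^2$ is the average of $4\langle X_A,X_{A^c}\rangle$ over all $A\subset[n]$. By (10), the operator $\sum_jX_j\otimes X_j$ has norm at most $4a^2$, and its trace is $d^2$. Let $\mu=32\theta^2a^2=\theta/4$, and let $\Gamma$ be a standard Gaussian vector in $\mathcal H$. Then
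$$\mathbb Ee^{-4\theta\langle X_A,X_{A^c}\rangle}\le\mathbb Ee^{\mu|X_A|_2^2}\le\mathbb Ee^{\mu\sum_j\langle\Gamma,X_j\rangle^2}\le e^{2\mu d^2},$$
where the last step uses $4a^2\mu\le1/4$. Jensen's inequality over $A$ proves (12).

For each $\epsilon$, apply the smallness statement of case (i) to $v_\ell=\sum_j\epsilon_jY_{j,\ell}$. Averaging over $\epsilon$ and using (12) shows that $(T,d)$ is $(\theta/2,18K_0\rho/a)$-small. □

### 3.2. A substitute for the contraction principle

The treatment of the first term of (14) below is a one-scale form of Maurer's chain rule [17]. A Gaussian chain rule is also the tool of [4].

**Proposition 10.** *We have*
$$\mathbb E\sup_{\ell\in T}\Big||u_\ell|_2^2-\mathbb E|u_\ell|_2^2\Big|\le C\,U(G)\Big(U(\dot G)+\sqrt{\beta\,\mathbb E\|G\|}\Big). \tag{13}$$
*Consequently, $U(G)\le S(G)+C\big(U(\dot G)+\sqrt{\beta\,\mathbb E\|G\|}\big)$.*

*Proof.* The function $\Pi=(|u_\ell|_2^2)_{\ell\in T}$ has degree at most $2m$. It takes values in the quadratic forms on $\mathcal X^*$, normed by the supremum over $T$. By Lemma 5(iii), it suffices to bound $\mathbb E\sup_\ell|\dot\Pi_\ell|$. With $Y_{j,\ell}=\Delta_ju_\ell$,
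$$\dot\Pi_\ell=2\langle u_\ell,\dot u_\ell\rangle+\sum_j\big(|Y_{j,\ell}|_2^2-\mathbb E'|Y_{j,\ell}|_2^2\big). \tag{14}$$

*The first term.* Fix $\xi$, and put $\rho=\mathbb E_\zeta\|G\|$ and $M=\sup_\ell|u_\ell|_2$. Let $\mathcal N$ be the net given by Lemma 9(i) for $(u_\ell)$. Then
$$\sup_\ell|\langle u_\ell,\dot u_\ell\rangle|\le\max_{\ell'\in\mathcal N}\|\langle u_{\ell'},\dot G\rangle\|+C\sqrt{a\rho}\,\sup_\ell|\dot u_\ell|_2 .$$
By (10), as a function of $\xi'$, the variable $\|\langle h,\dot G\rangle\|$ satisfies $[\,\cdot\,]\le2a|h|_2$. Lemma 6 and the maximal inequality for sub-Gaussian variables give
$$\mathbb E'\max_{\ell'\in\mathcal N}\|\langle u_{\ell'},\dot G\rangle\|\le M\big(w+2a\sqrt{2\log|\mathcal N|}\big)\le M\big(w+C\sqrt{a\rho}\big).$$
Lemma 5(i) gives $\mathbb E\sup_\ell|\dot u_\ell|_2^2\le C\,U(G)^2$. Integrating over $\xi$, and using (9) and the Cauchy–Schwarz inequality, we obtain a bound of the form (13).

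*The second term.* Given $\xi$, its summands are independent. By symmetrization, its expected supremum in absolute value is at most
$$4\,\mathbb E\sup_\ell\sum_j\epsilon_j|Y_{j,\ell}|_2^2 .$$
Here the absolute value has been removed at the cost of a factor $2$, since $0\in T$.

Fix $\xi$ and $\xi'$, put $D^2=\sup_\ell\sum_j|Y_{j,\ell}|_2^2$, and take $d$, $\rho$ and $\mathcal N$ from Lemma 9(ii). Replacing $\ell$ by $\ell'$ changes the sum by at most $2D\,d(\ell,\ell')$. Moreover, $\sum_j|Y_{j,\ell}|_2^4\le a^2D^2$. Hence
$$\mathbb E_\epsilon\sup_\ell\sum_j\epsilon_j|Y_{j,\ell}|_2^2\le CD\sqrt{a\rho}+aD\sqrt{2\log|\mathcal N|}\le CD\sqrt{a\rho}.$$
Lemma 5(i) gives $\mathbb E\rho\le C\,\mathbb E\|G\|$ and
$$\mathbb ED^2\le\mathbb E\sup_\ell\Big|\sum_j\epsilon_jY_{j,\ell}\Big|_2^2\le C\,U(G)^2 .$$
The Cauchy–Schwarz inequality completes the proof of (13).

Finally, $U(G)^2-S(G)^2$ is at most the left side of (13). Solving this quadratic inequality gives the last assertion. □

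### 3.3. Recovering the variance

We return to $F$. Let $F^{[1]}=\dot F(\xi,\zeta)$, and let $F^{[k+1]}$ be obtained from $F^{[k]}$ by applying the dot with a new independent copy $\xi^{k+1}$. Then $F^{[k]}$ is a field with values in $L^1(\xi^2,\dots,\xi^k;\mathbb R^N)$, and $F^{[m+1]}=0$. From now on $u_\ell$ again refers to $F^{[1]}$. Put
$$U=U(F^{[1]}),\qquad\eta=U(F^{[2]})+\sqrt{bR}.$$

**Corollary 11.** *We have $U\le C(\sigma+\eta)$ and*
$$\eta\le C\Big(\min\big(\tau,\,b\sqrt{\log(2N)}\big)+\sqrt{bR}\Big).$$

*Proof.* By repeated use of Lemma 5(i), $F^{[k]}$ is $(4m^2)^k$ times an absolutely convex combination of versions of $F-\mathbb EF$. In each version, every coordinate is either integrated out or read from one of $\xi,\zeta,\xi^2,\dots,\xi^k$. Thus, for $k\le m$, the differences of $F^{[k]}$ are bounded by $Cb$, and $\mathbb E\|F^{[k]}\|\le CR$. Proposition 10 gives
$$U(F^{[k]})\le S(F^{[k]})+C\big(U(F^{[k+1]})+\sqrt{bR}\big). \tag{15}$$
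The Hoeffding decomposition gives $S(F^{[1]})^2\le m\sigma^2$, which proves the first assertion.

For $k\ge2$, the field $F^{[k]}$ is centered in $\zeta$ and in $\xi^k$. By duality, $S(F^{[k]})=p(F^{[k]})$, where $p$ is the seminorm
$$p(V)=\sup_\varphi\mathbb E\big\|\mathbb E_{\xi,\zeta}[\varphi V]-\mathbb E[\varphi V]\big\|$$
and $\varphi$ ranges over centered functions of $(\xi,\zeta)$ with $\mathbb E\varphi^2\le1$.

Every version $V$ satisfies $p(V)\le\tau$. To see this, replace $\varphi$ by its conditional expectation given the coordinates of $(\xi,\zeta)$ that $V$ reads. Then use (1), with $B$ consisting of the indices of those coordinates and the indices integrated out.

Hence $S(F^{[k]})\le C\tau$ for $2\le k\le m$. Downward induction in (15) gives $U(F^{[2]})\le C(\tau+\sqrt{bR})$.

Finally, fix $\xi$ and $h$ with $|h|_2\le1$. By (10), each of the $2N$ signed coordinates of $\langle h,F^{[2]}\rangle$ is a centered function of $\xi^2$ with $[\,\cdot\,]\le Cb$. Lemma 6 and (9) give $U(F^{[2]})\le Cb\sqrt{\log(2N)}$. □

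**Proposition 12.** *Let $Q$ have relative entropy $H$, let $\hat\ell:\Omega\to T$ be arbitrary, and put $\hat u=u_{\hat\ell(\xi)}(\xi)$. Then*
$$\mathcal D_Q(\hat u)\le U+Cb\sqrt H,\qquad\mathcal M_Q(\hat u)\le\sigma+C\big(\eta+b\sqrt H\big).$$

*Proof.* Lemma 8 gives $[\sup_\ell|u_\ell|_2]\le Cb$, so the first bound follows from Lemma 6.

For the second, write $G=F^{[1]}$ and $v_\ell^J=\mathbb E_{J^c}u_\ell$. Split $\hat u$ into $v^J_{\hat\ell}$ and $\hat u-v^J_{\hat\ell}$, and use the triangle inequality in $L^2(\nu\otimes Q;\mathcal H)$.

*The first part.* Since $\hat\ell$ does not depend on $J$, its contribution is at most $\|W\|_{L^2(Q)}$, where
$$W^2=\sup_\ell\int|v_\ell^J|_2^2\,d\nu(J).$$
The function $W$ is the supremum of $\int\langle h_J,v_\ell^J\rangle\,d\nu$ over $\ell$ and over families with $\int|h_J|_2^2\,d\nu\le1$. Therefore $[W]\le Cb$.

For $i\in I$ we have $\nu(I\setminus\{i\}\subset J)=1/|I|$. The Hoeffding decomposition $F=\sum_IF_I$ then gives the exact identity
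$$\int\mathbb E|v_\ell^J|_2^2\,d\nu(J)=\sum_i\sum_{I\ni i}\frac{\mathbb E(\ell F_I)^2}{|I|}=\operatorname{Var}(\ell F)\le\sigma^2. \tag{16}$$
Apply (13) to the field $\mathbb E_{J^c}G$, whose dot is $\mathbb E_{J^c}\mathbb E'_{J^c}\dot G$. By Jensen's inequality, the right side of (13) is at most $CU\eta$ for every $J$. Together with (16) and Corollary 11, this gives
$$\mathbb EW^2\le\sigma^2+CU\eta\le(\sigma+C\eta)^2 .$$
By Lemma 6, $\|W\|_{L^2(Q)}\le\sigma+C\eta+Cb\sqrt H$.

*The second part.* Fix $J$. For $|h|_2\le1$, put
$$W_h=\|\langle h,G-\mathbb E_{J^c}G\rangle\|,\qquad W^*=\sup_{|h|_2\le1}\mathbb E_{J^c}W_h .$$
Both satisfy $[\,\cdot\,]\le Cb$. Let $H(\xi_J)$ be the relative entropy of the conditional law of $\xi_{J^c}$ under $Q$ with respect to its law under $P$. The chain rule gives $\mathbb E^QH(\xi_J)\le H$. By Lemma 6 with $\xi_J$ frozen,
$$\big|\mathbb E^Q[\hat u-v^J_{\hat\ell}\mid\xi_J]\big|_2\le\sup_{|h|_2\le1}\mathbb E^Q[W_h\mid\xi_J]\le W^*+Cb\sqrt{H(\xi_J)} .$$
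The dot of $G$ taken only in the coordinates of $J^c$ is $\mathbb E'_J\dot G$. Lemma 5(iii) in those coordinates therefore gives $W^*\le C\,\mathbb E_{J^c}w$, with $w$ as in (9). So $\|W^*\|_{L^2(P)}\le C\eta$. Another application of Lemma 6 bounds the second part by $C(\eta+b\sqrt H)$. □

## 4. The concentration inequalities

It remains to estimate the quantity $\Lambda$ of Lemma 7. A rough bound suffices.

**Lemma 13.** *If $Q$ has relative entropy $H$, then $\mathbb E^Q\|LF\|\le C(R+U\sqrt H+bH)$.*

*Proof.* Let $Z_0=\|F-\mathbb EF\|$ and $\psi(\theta)=\log\mathbb Ee^{\theta Z_0}$. By Lemma 5(i), $\log\mathbb Ee^{\theta\|LF\|/(2m^2)}\le\psi(\theta)$ for $\theta>0$. Hence (5) gives
$$\mathbb E^Q\|LF\|\le2m^2\,\frac{H+\psi(\theta)}\theta. \tag{17}$$

First use (17) for the measure with density proportional to $e^{\theta Z_0}$. Its relative entropy is $H_\theta=\theta\psi'(\theta)-\psi(\theta)$, so the right side of (17) equals $2m^2\psi'(\theta)$. Lemma 7, applied to $F-\mathbb EF$, and the first bound of Proposition 12 give
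$$H_\theta\le C\theta^2\big(U^2+b^2H_\theta+b\psi'(\theta)\big),\qquad0<\theta\le\frac1{8b}.$$
For $\theta\le c/b$, the term in $H_\theta$ on the right can be absorbed, so that
$$(\psi/\theta)'=H_\theta/\theta^2\le C(U^2+b\psi').$$
Integration gives $\psi/\theta\le R+C\theta U^2+Cb\psi$. After decreasing $c$, we obtain $\psi(\theta)\le2\theta R+C\theta^2U^2$.

Insert this in (17) for the given $Q$, and optimize over $0<\theta\le c/b$. □

### 4.1. Proof of Theorems 3 and 2

Let $0<\delta=|\lambda|b\le1/8$, and let $Q$, $H$, $\hat u$ and $\Lambda$ be as in Lemma 7. Put
$$\omega=\eta+b\sqrt H,\qquad A=\sigma+\omega .$$
Corollary 11, Proposition 12 and Lemma 13 give
$$\mathcal M_Q(\hat u)^2\le\sigma^2+CA\omega,\qquad\mathcal D_Q(\hat u)\le CA,\qquad\Lambda\le CA\omega .$$
Thus (6) becomes
$$\frac{2H}{\lambda^2}\le\sigma^2+CA\omega+C\delta A^2 .$$

If $\sqrt{2H}\ge|\lambda|A$, then $\delta A\le b\sqrt{2H}\le\sqrt2\,\omega$, and the right side is at most $(\sigma+C\omega)^2$. Otherwise $\sqrt{2H}<|\lambda|(\sigma+\omega)$. In both cases, Corollary 11 shows that, for a sufficiently large $C_m\ge8$,
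$$\sqrt{2H}\le|\lambda|\big(s+C_mb\sqrt{2H}\big).$$
This holds whether $s$ is defined with $\tau$ or with $b\sqrt{\log(2N)}$.

Let $\Psi(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$. Since $H=\lambda\Psi'-\Psi$, we have
$$\Big(\frac{\Psi(\lambda)}\lambda\Big)'\le\frac{s^2}{2(1-C_mb|\lambda|)^2},\qquad0<|\lambda|<\frac1{C_mb}.$$
The ratio $\Psi(\lambda)/\lambda$ tends to $0$ at the origin. Integrating on each side of the origin proves (2). The standard inversion of this bound [6, Section 2.4] gives (3).

For Theorem 2, apply (3) to $F$ or to $F-\mathbb EF$. In both cases $R\le2\,\mathbb EZ$, and therefore
$$C_m\sqrt{2bRx}\le2C_m\sqrt{bx\,\mathbb EZ}\le\varepsilon\,\mathbb EZ+\varepsilon^{-1}C_m^2bx .$$
The theorem follows with $K_m=2C_m^2$. □

### 4.2. Proof of Theorem 4

Let $X$ be a sum of independent centered variables bounded by $b$, with variances $\gamma_i$ and total variance $\gamma$. Let $X'$ be an independent copy of $X$. All terms in the expansion of $\mathbb E(X-X')^{2q}$ are nonnegative. Keeping only products of $q$ distinct squares gives
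$$\mathbb E(X-X')^{2q}\ge(2q)!\sum_{i_1<\dots<i_q}\gamma_{i_1}\cdots\gamma_{i_q}\ge\frac{(2q)!}{q!}(\gamma-qb^2)_+^q\ge q^q(\gamma-qb^2)_+^q .$$
Hence $q\gamma\le4\|X\|_{2q}^2+q^2b^2$.

Apply this, given $\xi$, to $X=\ell\dot F(\xi,\zeta)$. Take the supremum over $\ell$ and integrate over $\xi$. Jensen's inequality and Lemma 5(i) give
$$U\sqrt q\le2\big(\mathbb E\|\dot F\|^{2q}\big)^{1/(2q)}+bq\le8m^2\|Z_0\|_{2q}+bq .$$

The Efron–Stein inequality gives $\sigma\le U$. Applied in the coordinates of $B$, it also gives, for $\varphi$ as in (1),
$$\|\mathbb E_B[\varphi F]\|^2\le\sup_\ell\operatorname{Var}_B(\ell F)\le\mathbb E_B\sup_\ell|u_\ell|_2^2 .$$
Thus $\tau\le2U$, and (4) follows.

Finally, $R\le\|Z_0\|_{2q}$, while integration of (3) gives $\|Z_0\|_{2q}\le C\big(R+(\sigma+\tau)\sqrt q+bq\big)$. This proves the last assertion. □

## References

[1] Adamczak, R. (2006). Moment inequalities for $U$-statistics. *Ann. Probab.* **34** 2288–2314.

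[2] Adamczak, R., Latała, R. and Meller, R. (2020). Hanson–Wright inequality in Banach spaces. *Ann. Inst. H. Poincaré Probab. Statist.* **56** 2356–2376.

[3] Arcones, M. A. (1995). A Bernstein-type inequality for $U$-statistics and $U$-processes. *Statist. Probab. Lett.* **22** 239–247.

[4] Bednorz, W., Martynek, R. and Meller, R. (2026). A Gaussian chain rule proof of the Banach space Hanson–Wright bound. arXiv:2609.23147.

[5] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[7] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[8] Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of $U$-statistics. *Ann. Statist.* **36** 844–874.

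[9] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

[10] Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* **178** 235–287.

[11] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

[12] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[13] Ledoux, M. (1996). On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* **1** 63–87.

[14] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 885–899.

[15] Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

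[16] Maurer, A. (2006). Concentration inequalities for functions of independent variables. *Random Structures Algorithms* **29** 121–138.

[17] Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.* **650** 109–122.

[18] Maurer, A. (2019). A Bernstein-type inequality for functions of bounded interaction. *Bernoulli* **25** 1451–1471.

[19] Minsker, S. and Yao, S. (2026). Deviation inequalities for $U$-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

[20] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[21] Rio, E. (2002). Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 1053–1057.

[22] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

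[23] Talagrand, M. (1993). Regularity of infinitely divisible processes. *Ann. Probab.* **21** 362–432.

[24] Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

[25] Zhao, G. (2026). Algebraic transfer of Gaussian chaoses: moment geometry and spectral ideals. arXiv:2607.16724.
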